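\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A One-Martingale Analysis of Online Convex Optimization\\
in Adversarial Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\tilde{O}(L|X|\sqrt{|A|T})$ regret bound of Rosenberg and Mansour for UC-O-REPS, their algorithm for episodic Markov decision processes with adversarial convex losses and unknown transitions. Here $X$ and $A$ are the sets of states and actions, and there are $T$ episodes of $L$ steps. The proof has one probabilistic step: a likelihood-ratio supermartingale shows both that the confidence sets are valid and that they shrink fast enough. The rest is deterministic. We keep the algorithm and its parameters, and we lower the constant from $15$ to $13$ and the failure probability from $2\delta$ to $\delta$.
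\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP) the dynamics are fixed and stochastic, while the losses are chosen by an opponent \citep{evendar}. \citet{rm} studied the episodic case with unknown dynamics and a convex performance criterion. Their algorithm, UC-O-REPS, runs Online Mirror Descent (OMD) over the occupancy measures that are compatible with the transitions seen so far. Their main result (Theorem 5.1 there) states that for an $F$-Lipschitz criterion, with probability at least $1-2\delta$, its regret is at most
\[
15FL|X|\sqrt{T|A|\ln\tfrac{T|X||A|}{\delta}} .
\]

Most of the work lies in bounding the price of not knowing the dynamics. The established proof uses two unrelated probabilistic arguments for this. An $L_1$ deviation inequality for i.i.d.\ samples, applied to the successive visits of each state-action pair, validates the confidence sets. The Azuma--Hoeffding inequality then transfers the estimation errors from the learner's policies to its sampled trajectories. There the errors are summed epoch by epoch, using a lemma on doubling sequences.

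Our contribution is to replace this chain by one elementary computation. Fix a state-action pair and form the likelihood ratio of a vector $v$ against the true next-state distribution $P$, \emph{without requiring $v$ to sum to one}. After a correction for the missing mass, this is a supermartingale, because $1+u\le e^u$. Taking $v$ to be the empirical distribution gives exactly the confidence radius of UC-O-REPS. Taking $v=P/2$ bounds the estimation error in terms of the \emph{expected} number of visits, so that the errors telescope. There are at most $T^m$ such vectors when there are $m$ next states, and the algorithm's radius already pays for a union bound of this size.

As a result we need no $L_1$ deviation inequality, no reduction to i.i.d.\ samples, no Azuma--Hoeffding inequality and no sum over epochs. We quote only the two textbook facts below, and prove everything else, including the OMD bound.
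\begin{itemize}
\item \emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale with $Z_0=1$ satisfies $\Pr[\exists t: Z_t\ge c]\le 1/c$ for every $c>0$.
\item \emph{Pinsker's inequality} \citep[Chapter 11]{cover}. Probability vectors $u,v$ satisfy $\sum_y u(y)\ln\frac{u(y)}{v(y)}\ge\frac12\|u-v\|_1^2$.
\end{itemize}

\subsection{Related Work}

The proof of \citet{rm} follows \citet{neu} and \citet{jaksch}, and its confidence lemma rests on the inequality of \citet{weissman}. The same treatment of the estimation error is used by \citet{germano} for constrained MDPs and by \citet{moreno} for convex losses. The streamlined analysis of optimism by \citet{neupb} also combines a confidence event with a second deviation bound.

The closest argument to ours is that of \citet{kaufmann} for reward-free exploration. They sum the errors against expected visit counts, as do \citet{dann}, and we borrow this device. They intersect two separately proved events. One comes from the Dirichlet mixture of likelihood ratios of \citet{jonsson}, and the other from the Bernoulli supermartingale of \citet{dann}. Our process is the ordinary likelihood ratio when $v$ sums to one, and it is the process of Dann et al., up to constants, when $v=P/2$. The union bound over empirical distributions is the method of types \citep{cover}. What we add is the observation that one computation and one union bound deliver both events, at the radius that UC-O-REPS uses.

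The other two ingredients are standard. Inequality \eqref{eq:sim} is a form of the simulation lemma \citep{kearns,neu,rm}. Section~\ref{sec:on} is the mirror descent argument of \citet{beck}, applied to occupancy measures in the manner of \citet{zimin}.

For linear losses, other algorithms handle bandit feedback \citep{jin} and improve the dependence on $|X|$ against an oblivious adversary \citep{tiapkin,li}. These results do not imply the theorem considered here.

Sections~\ref{sec:prob} and~\ref{sec:occ} fix the model and the notation. Section~\ref{sec:alg} recalls the algorithm and proves the probabilistic lemma. Section~\ref{sec:reg} deduces the regret bound.

\section{Problem Formulation}
\label{sec:prob}

Let $A$ be a finite set of actions, and let $X$ be a finite set of states, partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. Write $k(x)$ for the layer of $x$. Playing $a$ in a state $x\ne x_L$ leads to a state $y\in X_{k(x)+1}$ with an unknown probability $P(y|x,a)$. All pairs $(x,a)$ and triples $(x,a,y)$ below are of this form, and $m_x=|X_{k(x)+1}|$.

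In episode $t=1,\dots,T$ the learner uses the past to select a policy $\pi_t$, that is, a distribution $\pi_t(\cdot|x)$ on $A$ for each state. Given the past, a trajectory $U_t$ from $x_0$ to $x_L$ is generated by $\pi_t$ and $P$. The learner sees $U_t$ and then the whole loss function $\ell_t$, which maps triples to $[0,1]^d$ and may depend on all that has happened so far.

Let $\ell(U)$ be the list of the $L$ losses along a trajectory $U$. For a performance criterion $\mathcal{C}:(\mathbb{R}^d)^L\to\mathbb{R}_{\ge0}$, the regret is
\[
\hat{R}^{\mathcal{C}}_{1:T}=\sum_{t=1}^T\mathcal{C}\big(\mathbb{E}[\ell_t(U)|P,\pi_t]\big)-\min_\pi\sum_{t=1}^T\mathcal{C}\big(\mathbb{E}[\ell_t(U)|P,\pi]\big),
\]
where each expectation is over a fresh trajectory $U$.

We fix $\delta\in(0,1)$ and abbreviate
\[
\iota=\ln\frac{T|X||A|}{\delta},\qquad \Lambda=\ln\frac{|X|^2|A|}{L^2},
\]
so that $0<\Lambda\le2\iota$. With a single action the regret is zero. We therefore assume $|A|\ge2$, which gives $\iota>1$.

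\section{Occupancy Measures}
\label{sec:occ}

For a function $q$ on triples, put $q(x,a)=\sum_y q(x,a,y)$ and $q(x)=\sum_a q(x,a)$. We call $q\ge0$ an \emph{occupancy measure} if
\begin{equation}
\label{eq:flow}
\sum_{x\in X_k}q(x)=1\quad(0\le k<L),\qquad
q(y)=\sum_{x\in X_{k(y)-1}}\sum_{a}q(x,a,y)\quad(y\ne x_0,x_L).
\end{equation}
Its total mass is $L$. The basic example is $q^{P,\pi}(x,a,y)$, the probability that a trajectory generated by $P$ and $\pi$ contains $(x,a,y)$. A strictly positive occupancy measure determines a policy $\pi^q(a|x)=q(x,a)/q(x)$ and a transition function $P^q(y|x,a)=q(x,a,y)/q(x,a)$.

As in \citet{rm}, the criterion is assumed to be \emph{convexly-measurable}. This means that $\mathcal{C}(\mathbb{E}[\ell(U)|P,\pi])=f^{\mathcal{C}}(q^{P,\pi};\ell)$, where $f^{\mathcal{C}}(\cdot\,;\ell)$ is convex on the set of $[0,1]$-valued functions on triples. We write $f_t=f^{\mathcal{C}}(\cdot\,;\ell_t)$. As in their analysis, \emph{$F$-Lipschitz} refers to the $L_1$ norm: $|f_t(q)-f_t(q')|\le F\|q-q'\|_1$, and the subgradients used have $\|z\|_\infty\le F$.

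Finally, we denote the true occupancy measure of the learner, and its expected visit counts, by
\[
p_t=q^{P,\pi_t},\qquad W_t(x,a)=\sum_{s=1}^t p_s(x,a).
\]
Both are determined before episode $t$ is played.

\section{The Algorithm}
\label{sec:alg}

In episode $t$, UC-O-REPS holds an occupancy measure $q_t$ from a confidence set $\Delta_t$ and plays $\pi_t=\pi^{q_t}$. We describe the sets first and the choice of $q_t$ second.

\subsection{Confidence Sets}

Let $n_t(x,a,y)$ and $n_t(x,a)$ count the visits to a triple and to a pair in the first $t$ episodes. The episodes are grouped into epochs. An epoch ends, at the latest, when the count of some pair has doubled since the epoch began, where a first visit counts as doubling. Let $\tau(t)\le t-1$ be the number of episodes that precede the epoch of $t$, and let $N_t(x,a)=n_{\tau(t)}(x,a)$. The only property of the epochs that we use is
\begin{equation}
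\label{eq:double}
n_{t-1}(x,a)\le 2N_t(x,a).
\end{equation}
The estimate and the radius in force during episode $t$ are
\[
\bar{P}_t(y|x,a)=\frac{n_{\tau(t)}(x,a,y)}{\max\{1,N_t(x,a)\}},\qquad
\epsilon_t(x,a)=\sqrt{\frac{2m_x\iota}{\max\{1,N_t(x,a)\}}}.
\]
The confidence set $\Delta_t$ is the compact convex set of occupancy measures $q$ that satisfy, for every pair,
\[
\|q(x,a,\cdot)-q(x,a)\bar{P}_t(\cdot|x,a)\|_1\le\epsilon_t(x,a)\,q(x,a).
\]

The next lemma is the only probabilistic step in the proof of the main theorem.

\begin{lemma}
\label{lem:main}
With probability at least $1-\delta$, for all $1\le t\le T$ and all pairs $(x,a)$,
\begin{align}
\|\bar{P}_t(\cdot|x,a)-P(\cdot|x,a)\|_1&\le\epsilon_t(x,a),\label{eq:valid}\\
W_t(x,a)&\le3\big(N_t(x,a)+m_x\iota\big).\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
Fix $(x,a)$ and drop it from the notation, so that $m=m_x$, $P(y)=P(y|x,a)$, $p_t=p_t(x,a)$, and so on. For $v\in[0,1]^m$ define, with $0^0=1$,
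\[
Z_t(v)=e^{(1-\|v\|_1)W_t}\prod_{y:\,P(y)>0}\left(\frac{v(y)}{P(y)}\right)^{n_t(y)} .
\]
Given the past, episode $t$ multiplies the product by $v(y)/P(y)$ with probability $p_tP(y)$, and misses the pair with probability $1-p_t$. The expected factor is at most
\[
1-p_t+p_t\|v\|_1\le e^{-(1-\|v\|_1)p_t}.
\]
Hence $Z_t(v)$ is a nonnegative supermartingale with $Z_0(v)=1$.

Let $V$ consist of $P/2$ and of the vectors $c/\|c\|_1$ for nonzero $c\in\{0,\dots,T-1\}^m$. Then $|V|\le T^m$. By Ville's inequality,
\[
\ln Z_s(v)\le m\iota\qquad\text{for all $s\le T$ and all $v\in V$,}
\]
except with probability $T^me^{-m\iota}=\big(\frac{\delta}{|X||A|}\big)^m\le\frac{\delta}{|X||A|}$. So with probability at least $1-\delta$ this holds for all pairs. We now substitute two values of $v$.

\emph{Take $v=\bar{P}_t$ and $s=\tau(t)$.} If $N_t\ge1$ then $\bar{P}_t\in V$, and Pinsker's inequality gives \eqref{eq:valid}:
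\[
m\iota\ge N_t\sum_y\bar{P}_t(y)\ln\frac{\bar{P}_t(y)}{P(y)}\ge\frac{N_t}{2}\|\bar{P}_t-P\|_1^2 .
\]
If $N_t=0$ then \eqref{eq:valid} reads $1\le\sqrt{2m\iota}$, which is true.

\emph{Take $v=P/2$ and $s=t-1$.} Then $\frac12W_{t-1}-n_{t-1}\ln2\le m\iota$. Together with \eqref{eq:double} this gives \eqref{eq:count}:
\[
W_t\le1+W_{t-1}\le1+2m\iota+(4\ln2)N_t\le3(N_t+m\iota).\qedhere
\]
\end{proof}

\subsection{Optimization Problem}

The algorithm starts from $q_1(x,a,y)=1/(|X_{k(x)}||A|m_x)$, which belongs to $\Delta_1$. After episode $t$ it takes a subgradient $z_t\in\partial f_t(q_t)$ and sets
\begin{equation}
\label{eq:update}
q_{t+1}=\arg\min_{q\in\Delta_{t+1}}\ \eta\langle q,z_t\rangle+D(q\|q_t),\qquad
D(q\|q')=\sum_{x,a,y}q(x,a,y)\ln\frac{q(x,a,y)}{q'(x,a,y)} .
\end{equation}
Here $D$ agrees with the unnormalized KL divergence, since all occupancy measures have the same mass. The point $q_{T+1}$ is never played, so we may define it using $\Delta_{T+1}=\Delta_T$. The way \eqref{eq:update} is solved numerically plays no part in the regret bound.

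Every $\Delta_t$ contains a strictly positive point: combine the uniform policy with a positive transition function that is close to $\bar{P}_t$ on the pairs with $N_t\ge1$. Since $u\ln u$ has slope $-\infty$ at $0$, the minimizer in \eqref{eq:update} is strictly positive too. Thus $\pi_t=\pi^{q_t}$ and $P_t=P^{q_t}$ are well defined.

\section{Analysis}
\label{sec:reg}

Let $q^*=q^{P,\pi^*}$ for a best policy $\pi^*$ in hindsight. Following \citet{rm}, we write
\[
\hat{R}^{\mathcal{C}}_{1:T}
=\underbrace{\sum_{t=1}^T\big(f_t(p_t)-f_t(q_t)\big)}_{\hat{R}^{APP}_{1:T}}
+\underbrace{\sum_{t=1}^T\big(f_t(q_t)-f_t(q^*)\big)}_{\hat{R}^{ON}_{1:T}} .
\]
Theorems~\ref{th:app} and~\ref{th:on} below bound the two sums on the event of Lemma~\ref{lem:main}.

\begin{theorem}
\label{th:main}
Suppose that $\mathcal{C}$ is convexly-measurable and $f^{\mathcal{C}}$ is $F$-Lipschitz, and run UC-O-REPS with $\eta=\sqrt{\Lambda/(F^2T)}$. With probability at least $1-\delta$,
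\[
\hat{R}^{\mathcal{C}}_{1:T}\le13FL|X|\sqrt{T|A|\ln\frac{T|X||A|}{\delta}} .
\]
\end{theorem}

\begin{proof}
Add the bounds of Theorems~\ref{th:app} and~\ref{th:on}, and use $\frac32\sqrt{\Lambda}\le2\sqrt{2\iota}\le|X|\sqrt{|A|\iota}$.
\end{proof}

\begin{corollary}
For the total expected loss $f_t(q)=\langle q,\ell_t\rangle$, with $T>|X||A|$ and $\delta=|X||A|/T$, the expected regret is at most $20L|X|\sqrt{T|A|\ln T}$.
\end{corollary}

\begin{proof}
Here $F=1$ and $\iota=2\ln T$, and $13\sqrt2<19$. The regret never exceeds $LT$, so the failure event contributes at most $\delta LT=L|X||A|\le L|X|\sqrt{T|A|\ln T}$.
\end{proof}

\subsection{Bounding $\hat{R}^{APP}_{1:T}$}

\begin{theorem}
\label{th:app}
On the event of Lemma~\ref{lem:main}, $\hat{R}^{APP}_{1:T}\le12FL|X|\sqrt{T|A|\iota}$.
\end{theorem}

\begin{proof}
Let $\xi_t(x,a)=\|P_t(\cdot|x,a)-P(\cdot|x,a)\|_1$. Since $p_t$ and $q_t$ share the policy $\pi_t$,
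\[
(p_t-q_t)(x,a,y)=p_t(x,a)\,(P-P_t)(y|x,a)+\big(p_t(x)-q_t(x)\big)\,\pi_t(a|x)P_t(y|x,a).
\]
Let $d_k$ be the sum of $|p_t-q_t|$ over the triples with $x\in X_k$, and let $d_{-1}=0$. By \eqref{eq:flow} we have $\sum_{x\in X_k}|p_t(x)-q_t(x)|\le d_{k-1}$, so the identity gives $d_k\le\sum_{x\in X_k}\sum_a p_t(x,a)\xi_t(x,a)+d_{k-1}$. Therefore
\begin{equation}
\label{eq:sim}
\|p_t-q_t\|_1=\sum_{k=0}^{L-1}d_k\le L\sum_{x,a}p_t(x,a)\xi_t(x,a).
\end{equation}

Now fix a pair and drop it from the notation. We always have $\xi_t\le2$. We also have $\xi_t\le2\epsilon_t$, by \eqref{eq:valid} and $q_t\in\Delta_t$. So \eqref{eq:count} gives
\[
\xi_t^2W_t\le3\big(4\epsilon_t^2N_t+4m\iota\big)\le36m\iota .
\]
Since $p_t=W_t-W_{t-1}\le2\sqrt{W_t}\,\big(\sqrt{W_t}-\sqrt{W_{t-1}}\big)$, it follows that
\[
p_t\xi_t\le12\sqrt{m\iota}\,\big(\sqrt{W_t}-\sqrt{W_{t-1}}\big),
\]
which telescopes. By the Lipschitz property, \eqref{eq:sim} and the Cauchy--Schwarz inequality,
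\[
\hat{R}^{APP}_{1:T}\le12FL\sum_{x,a}\sqrt{\iota\,m_xW_T(x,a)}\le12FL\sqrt{\iota\,|X||A|\sum_{x,a}m_xW_T(x,a)} .
\]
As $W_T$ has mass $T$ on each layer, the last sum equals $T\sum_{k=0}^{L-1}|X_{k+1}|\le T|X|$.
\end{proof}

\subsection{Bounding $\hat{R}^{ON}_{1:T}$}
\label{sec:on}

\begin{theorem}
\label{th:on}
On the event of Lemma~\ref{lem:main}, $\hat{R}^{ON}_{1:T}\le L\Lambda/\eta+\eta F^2LT/2$. For $\eta=\sqrt{\Lambda/(F^2T)}$ this bound equals $\frac32FL\sqrt{T\Lambda}$.
\end{theorem}

\begin{proof}
By \eqref{eq:valid}, $q^*$ lies in every $\Delta_t$. First-order optimality in \eqref{eq:update} then gives
\[
\eta\langle q_{t+1}-q^*,z_t\rangle\le\Big\langle q^*-q_{t+1},\ln\frac{q_{t+1}}{q_t}\Big\rangle
=D(q^*\|q_t)-D(q^*\|q_{t+1})-D(q_{t+1}\|q_t).
\]
Put $u=\|q_t-q_{t+1}\|_1$. By Pinsker's inequality for the probability vectors $q_{t+1}/L$ and $q_t/L$,
\[
\eta\langle q_t-q_{t+1},z_t\rangle\le\eta Fu\le\frac{\eta^2F^2L}{2}+\frac{u^2}{2L}\le\frac{\eta^2F^2L}{2}+D(q_{t+1}\|q_t).
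\]
Add the two displays and sum over $t$. Using convexity and $D\ge0$, we get
\[
\hat{R}^{ON}_{1:T}\le\sum_{t=1}^T\langle q_t-q^*,z_t\rangle\le\frac{D(q^*\|q_1)}{\eta}+\frac{\eta F^2LT}{2}.
\]
Finally, $q^*\le1$ gives $D(q^*\|q_1)\le\sum_{k=0}^{L-1}\ln(|X_k||A||X_{k+1}|)\le L\Lambda$. The last step holds because the sizes of any $L$ distinct layers have product at most $(|X|/L)^L$.
\end{proof}

\begin{remark}
Update \eqref{eq:update} follows the pseudocode of \citet{rm}. The formula displayed in their Section 4.2 minimizes over $\Delta_t$ in place of $\Delta_{t+1}$, and Theorem~\ref{th:main} holds for that version as well. For $t\ge2$, use $N_{t-1}$ and $\epsilon_{t-1}$ in the proof of Theorem~\ref{th:app}. In this case $\iota\ge\ln8>2$, so the last line of the proof of Lemma~\ref{lem:main} gives the required bound $W_t\le2+W_{t-2}\le3(N_{t-1}+m\iota)$.
\end{remark}

\section{Conclusions and Future Work}

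The regret bound of UC-O-REPS follows from one supermartingale, evaluated at two points, and two telescoping sums. Lemma~\ref{lem:main} and Theorem~\ref{th:app} do not use the rule that selects $q_t$ from $\Delta_t$, so they also apply to other online algorithms run over these confidence sets.

The factor $m_x$ in the radius pays for the union bound over empirical distributions, and it is the reason the regret scales with $|X|$ rather than $\sqrt{|X|}$. We do not know whether an equally short argument can reach the sharper rates that other algorithms attain for linear losses.

\end{document}
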